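\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Gradient descent for deep networks without balancedness]
{Convergence of gradient descent for deep ReLU networks on nearly orthogonal data and for general linear networks}
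\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study whether gradient methods converge when a deep neural network is trained without regularization and without an assumption that the weights stay bounded. We show that for bias-free ReLU networks with one output, of any depth and any widths, gradient flow converges to a critical point from every initialization, provided that the training inputs are orthogonal or sufficiently close to orthogonal. We prove the same for linear networks on arbitrary data, with any architecture between a dense first and a dense last layer, including skip connections, weight sharing and biases. In both cases gradient descent with suitable small step sizes converges as well. The proofs use no conservation law. They rest on the fact that a trajectory can reach infinity only if its velocity becomes radial along a sequence of times, which the structure of the outer layers forbids. Examples show that the assumptions on the inputs and on the outer layers cannot be dropped.
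\end{abstract}

\maketitle

\section{Introduction}

Neural networks are trained by applying gradient methods to a non-convex loss function. Before asking whether the resulting network is optimal, or whether it generalizes, one would like to know that there is a resulting network: Do the weights converge? General theory gives a conditional answer. For semialgebraic loss functions, which include those of ReLU networks, a \emph{bounded} gradient flow trajectory converges to a critical point \cite{BDL,BDLS}, and there are related results for \emph{bounded} sequences of iterates \cite{AMA,DDKL,LS}. However, the sublevel sets of the loss are unbounded, and the weights can in fact diverge. The main difficulty is therefore to prove boundedness.

This has been achieved for deep linear networks $x\mapsto W_N\cdots W_1x$. Gradient flow was treated in \cite{CLC,BRTW} and, without a rank condition on the data, in \cite{JL}. Nguegnang, Rauhut and Terstiege \cite{NRT}, whose article is our starting point, proved convergence of gradient descent. They also showed that for almost all initializations the limit is optimal among matrices of the same rank. Later work covers linear convolutional networks \cite{DRT} and stochastic gradient descent with a regularizer \cite{NBRT}. The proofs in \cite{CLC,BRTW,JL,NRT} are based on \emph{balancedness}: the matrices $W_{j+1}^TW_{j+1}-W_jW_j^T$ are conserved by the flow and nearly conserved by the iteration, and together with the product they control all the factors.

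The linear case is studied in \cite{NRT} as a preparation for nonlinear networks, but this mechanism does not transfer. For ReLU networks the diagonals of the above matrices are still conserved \cite{DHL}, yet they do not control the weights. Two copies of a neuron with opposite outgoing weights can be balanced and arbitrarily large while contributing nothing to the output. The same cancellation occurs in linear networks with parallel branches.

In this article we prove boundedness by a different method, which leads to the following results.
\begin{itemize}
\item For bias-free ReLU networks with one output and nearly orthogonal inputs, every gradient flow trajectory converges to a critical point (Theorem~\ref{thm:relu}). Depth, widths, labels and initialization are arbitrary, and the layers after the first may contain skip connections, convolutions and pooling.
\item For linear networks with a dense first and a dense last layer, every trajectory converges for all data, whatever the architecture in between (Theorem~\ref{thm:linear}).
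\item In both cases gradient descent converges for suitable small step sizes (Theorem~\ref{thm:GD}). The optimality on a manifold of fixed rank shown in \cite{NRT} extends to all these linear architectures without biases (Theorem~\ref{thm:almost-all}).
\end{itemize}
To our knowledge, Theorem~\ref{thm:relu} is the first convergence result for the weights of unregularized ReLU networks that holds for every depth, all widths and every initialization. Earlier analyses of orthogonal or nearly orthogonal inputs give much finer information, but concern one hidden layer and small or random initializations \cite{BPF,DBP,TBLEL}. Results for deep nonlinear networks typically require very wide layers and a random initialization \cite{ALS}, or a specially constructed initialization \cite{Cha}.

The idea of the proof is as follows. Let $\Delta$ be the difference between the loss and its limit. If the parameter vector $\theta$ does not converge, then along a sequence of times its velocity is asymptotic to $\mu\Delta\,\theta/\|\theta\|^2$ for some $\mu>0$. At these times no group of weights shrinks to leading order. On the other hand, we show that $\Delta$ is caused, to leading order, by those parts of the output which tend to zero. By convexity of the loss in the output, the weights that scale these parts must shrink at a rate comparable to $\Delta$. This is a contradiction.

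The first step adapts the characteristic exponents which Kurdyka, Mostowski and Parusi\'nski \cite{KMP} introduced for the gradient conjecture, and which Grandjean \cite{Gra} used at infinity for smooth semialgebraic functions. Related ideas give convergence in direction for losses of exponential type, where the weights do diverge \cite{JT}. We give a short independent proof of the nonsmooth statement that we need. The passage from the flow to the iteration follows ideas of Josz \cite{Josz} and of Cai, Lai and Li \cite{CLL}, and in the nonsmooth case it uses an estimate of Lai and Song \cite{LS}. The generality has a price: in contrast to \cite{NRT}, our step size bound is not explicit, and neither is the allowed deviation from orthogonality.

\medskip

Section~\ref{sec:main} describes the networks and states the results. Convergence to critical points is proved in Section~\ref{sec:critical}, and the statement for almost all initializations in Section~\ref{sec:almost-all}. Section~\ref{sec:examples} contains examples of divergence.

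\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tuples of matrices. The spectral norm is $\|\cdot\|_{2\to2}$, the pseudoinverse of $A$ is $A^+$, and $\one$ is the vector with all entries equal to one. The function $\ReLU(t)=\max\{t,0\}$ acts entrywise. A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities, and a map is semialgebraic if its graph is. The Clarke subdifferential $\partial L(\theta)$ of a locally Lipschitz function $L$ is the convex hull of all limits of gradients $\nabla L(\theta_n)$ with $\theta_n\to\theta$. A point $\theta$ is critical if $0\in\partial L(\theta)$.

\section{Deep Neural Networks and Gradient Descent Analysis}\label{sec:main}

Let $x_1,\dots,x_m\in\RR^{d_x}$ be the training inputs, collected as the columns of $X\in\RR^{d_x\times m}$. We consider two classes of networks. In both, the inner layers are treated as a black box with parameter vector $\omega\in\RR^q$, and all parameters are trained.

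\begin{definition}\label{def:hom}
A \textbf{homogeneous network} is a function
\[
f_\theta(x)=h(Ux,\omega),\qquad \theta=(U,\omega)\in\RR^{d_1\times d_x}\times\RR^q,
\]
where $h:\RR^{d_1}\times\RR^q\to\RR$ is locally Lipschitz and semialgebraic, and there is an integer $\kappa\geq1$ such that $h(cz,\omega)=c^\kappa h(z,\omega)$ for all $z$, $\omega$ and all $c>0$.
\end{definition}

The main example is the fully connected ReLU network
\begin{equation}\label{eq:relu-net}
f_\theta(x)=W_N\ReLU\big(W_{N-1}\cdots\ReLU(W_1x)\cdots\big),\qquad W_j\in\RR^{d_j\times d_{j-1}},\quad d_0=d_x,\quad d_N=1,
\end{equation}
with $U=W_1$, $\omega=(W_2,\dots,W_N)$ and $\kappa=1$. No homogeneity in $\omega$ is required. Hence residual connections, convolutions, max-pooling and shared or frozen weights may be used after the first layer. In \eqref{eq:relu-net} one may also replace $\ReLU$ by leaky ReLU or by a power of $\ReLU$. The loss of a homogeneous network is
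\begin{equation}\label{eq:loss-hom}
L(\theta)=\sum_{i=1}^m\ell_i\big(f_\theta(x_i)\big),
\end{equation}
where each $\ell_i:\RR\to[0,\infty)$ is convex and semialgebraic and attains the value $0$. This covers the square loss $\ell_i(s)=\frac12(s-y_i)^2$ with labels $y_i\in\RR$, as well as the absolute, Huber and hinge losses.

\begin{definition}\label{def:lin}
A \textbf{general linear network} is a function
\[
f_\theta(x)=V\big(M(\omega)Ux+b(\omega)\big)+c,\qquad \theta=(U,\omega,V,c),
\]
where $U\in\RR^{d_1\times d_x}$, $V\in\RR^{d_y\times d_2}$, $c\in\RR^{d_y}$, and $M:\RR^q\to\RR^{d_2\times d_1}$ and $b:\RR^q\to\RR^{d_2}$ are polynomial maps. We also allow the \textbf{bias-free} version $f_\theta(x)=VM(\omega)Ux$ with $\theta=(U,\omega,V)$. In both cases $W=VM(\omega)U$ is the end-to-end matrix.
\end{definition}

The networks of \cite{NRT} are the bias-free ones with $M(\omega)=W_{N-1}\cdots W_2$. Every feedforward arrangement of linear layers between $U$ and $V$, with branches, skip connections, sparsity patterns or shared weights, gives polynomial maps $M$ and $b$. For labels $Y=(y_1,\dots,y_m)\in\RR^{d_y\times m}$ we use the square loss
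\begin{equation}\label{eq:loss-lin}
L(\theta)=\frac12\sum_{i=1}^m\|f_\theta(x_i)-y_i\|^2 .
\end{equation}

\subsection{Gradient flow analysis}

Both losses are locally Lipschitz semialgebraic functions $L:\RR^p\to[0,\infty)$. For any such function, $\partial L$ is locally bounded, has nonempty convex values, and has a closed semialgebraic graph. We use two further known facts.
\begin{itemize}
\item[(F1)] If $t\mapsto\theta(t)$ is locally absolutely continuous, then for almost all $t$ we have $\frac{d}{dt}L(\theta(t))=\langle g,\dot\theta(t)\rangle$ for all $g\in\partial L(\theta(t))$, see \cite[Theorem 5.8]{DDKL}.
\item[(F2)] $L$ takes only finitely many values on its critical points, see \cite{BDLS}.
\end{itemize}
A \emph{trajectory} of the gradient flow is a locally absolutely continuous curve with
\begin{equation}\label{eq:flow}
\dot\theta(t)\in-\partial L(\theta(t))\qquad\text{for almost all }t\geq0 .
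\end{equation}
By (F1) and the Cauchy--Schwarz inequality, every solution satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}L(\theta(t))=-\|\dot\theta(t)\|^2,\qquad \|\theta(t)-\theta(0)\|^2\leq t\,L(\theta(0)).
\end{equation}
Hence local solutions, which exist from every initialization \cite{Fil}, extend to all $t\geq0$. They need not be unique, and our results apply to each of them.

For nonzero inputs let $\Gamma\in\RR^{m\times m}$ be the matrix with entries $\Gamma_{ij}=\langle x_i,x_j\rangle/(\|x_i\|\|x_j\|)$. Our main result reads as follows.

\begin{theorem}\label{thm:relu}
Consider a homogeneous network with the loss \eqref{eq:loss-hom}. There is $\varepsilon>0$, depending only on $h$ and $\ell_1,\dots,\ell_m$, with the following property. Let $x_1,\dots,x_m$ be linearly independent, let $\theta(t)$ be any trajectory, and assume that one of the following conditions holds.
\begin{itemize}
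\item[(1)] $\|\Gamma-I\|_{2\to2}\leq\varepsilon$.
\item[(2)] $h(z,\omega)=h(\ReLU(z),\omega)$ for all $z,\omega$, and $\langle x_i,x_j\rangle\leq0$ for all $i\neq j$.
\item[(3)] $\ell_i(f_{\theta(t)}(x_i))\leq\ell_i(0)$ for all $i$ and all sufficiently large $t$.
\end{itemize}
Then $\theta(t)$ has finite length and converges to a critical point $\theta^*$ of $L$. Moreover, for every $i$ we have $\ell_i(f_{\theta^*}(x_i))=0$ or $f_{\theta^*}(x_i)=0$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(a)] Conditions (1) and (2) do not involve the trajectory. Condition (1) holds for every architecture if the inputs are orthogonal. Examples are one-hot inputs, and linearly independent inputs after whitening by $((XX^T)^+)^{1/2}$. Since $\varepsilon$ does not depend on $d_x$, the condition also holds for independent standard Gaussian inputs with probability tending to one as $d_x\to\infty$.
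\item[(b)] For $m\leq d_x$, condition (2) gives a set of inputs with nonempty interior on which all networks \eqref{eq:relu-net} converge, for all labels.
\item[(c)] Suppose that the inputs are merely linearly independent and that $L(\theta(t))<\min_i\ell_i(0)$ at some time. Then (3) holds, and no prediction can vanish in the limit. Hence the trajectory converges to a global minimizer with zero loss.
\item[(d)] In general the limit need not be a global minimizer, since a sample may activate no neuron at all. The last assertion says that the limit is optimal on the samples where its output is nonzero. This set of samples plays the role that the rank plays for linear networks.
\end{enumerate}
\end{remark}

Section~\ref{sec:examples} shows that $\varepsilon$ has to depend on $h$. It also shows that convergence fails for general inputs with two hidden layers, and for orthonormal inputs with two outputs. We do not know whether linear independence alone suffices for the particular networks \eqref{eq:relu-net}.

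For linear networks no assumption on the data is needed.

\begin{theorem}\label{thm:linear}
For every general linear network and all $X$ and $Y$, every trajectory of the gradient flow for \eqref{eq:loss-lin} has finite length and converges to a critical point of $L$.
\end{theorem}

\subsection{Gradient descent analysis}

Gradient descent with step sizes $\eta_k>0$ is the iteration
\begin{equation}\label{eq:GD}
\theta(k+1)=\theta(k)-\eta_kg_k,\qquad g_k\in\partial L(\theta(k)).
\end{equation}

\begin{theorem}\label{thm:GD}
Let $L$ be the loss of a general linear network, or the loss of a homogeneous network with linearly independent inputs satisfying condition (1) or (2) of Theorem~\ref{thm:relu}. For every bounded set $\mathcal B\subset\RR^p$ there are $\eta_*>0$ and $R>0$ with the following property. Assume that $\theta(0)\in\mathcal B$ and that one of the following conditions holds.
\begin{itemize}
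\item[(A)] $\eta_k=\eta/(k+1)$ for some $\eta\in(0,\eta_*]$.
\item[(B)] $L$ has a locally Lipschitz gradient, $\eta_k\leq\eta_*$ for all $k$, and $\sum_k\eta_k=\infty$.
\end{itemize}
Then $\|\theta(k)\|\leq R$ for all $k$, and $\theta(k)$ converges to a critical point of $L$.
\end{theorem}

Condition (B) allows constant and adaptive step sizes. It applies to all general linear networks, and to \eqref{eq:relu-net} with the activation $\ReLU^2$ and the square loss. Our last result extends \cite[Theorem 2.6(a)]{NRT}.

\begin{theorem}\label{thm:almost-all}
Consider a bias-free general linear network, and assume that $XX^T$ is invertible. Let $\mathcal B\subset\RR^p$ be bounded. For every sufficiently small constant step size and almost all $\theta(0)\in\mathcal B$, gradient descent converges to a critical point whose end-to-end matrix $W$ minimizes $W'\mapsto\|Y-W'X\|$ among all matrices $W'$ with $\rank W'\leq\rank W$.
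\end{theorem}

\section{Convergence to critical points}\label{sec:critical}

In Sections~\ref{sec:aux} and \ref{sec:radial}, $L:\RR^p\to[0,\infty)$ is an arbitrary locally Lipschitz semialgebraic function. We use the following standard facts, see \cite{BCR,vdD}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The curve selection lemma and semialgebraic choice hold. A semialgebraic function of $\tau>0$ is given for small $\tau$ by a convergent Puiseux series, which may be differentiated term by term.

\subsection{Auxiliary bounds}\label{sec:aux}

Fix a level $\lambda\in\RR$. To a pair $(\theta,g)$ with $g\in\partial L(\theta)$ and $L(\theta)>\lambda$ we attach the quantities
\begin{equation}\label{eq:quantities}
\Delta=L(\theta)-\lambda,\qquad \rho=\sqrt{1+\|\theta\|^2},\qquad G=\frac{\rho\|g\|}{\Delta},\qquad H=-\frac{\langle g,\theta\rangle}{\Delta}.
\end{equation}
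They are semialgebraic functions of $(\theta,g)$, and $|H|\leq G$. The next definition singles out the pairs at which the gradient is too small for a \L ojasiewicz argument.

\begin{definition}
A sequence of such pairs $(\theta_n,g_n)$ is \textbf{flat} at level $\lambda$ with \textbf{exponent} $\mu$ if $\Delta_n\to0$, the sequence $G_n$ is bounded, and $H_n\to\mu$. The set of all exponents of flat sequences at level $\lambda$ is denoted by $\mathcal E_\lambda(L)$.
\end{definition}

An invertible linear change of variables leaves $\Delta$ and $H$ unchanged and changes $G$ by a bounded factor. It therefore does not change $\mathcal E_\lambda(L)$. The following lemma is modeled on the treatment of characteristic exponents in \cite{KMP,Gra}.

\begin{lemma}\label{lem:exponents}
The set $\mathcal E_\lambda(L)$ is a finite, possibly empty, set of positive rational numbers. Every flat sequence with exponent $\mu$ satisfies
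\begin{equation}\label{eq:log-ratio}
\lim_{n\to\infty}\frac{\log\rho_n}{\log(1/\Delta_n)}=\frac1\mu .
\end{equation}
In particular, $\rho_n\to\infty$.
\end{lemma}

\begin{proof}
Consider a flat sequence with exponent $\mu$ and $G_n\leq C$, and let $\mathcal S$ be any semialgebraic set of pairs containing infinitely many of its terms. The image of $\mathcal S\cap\{G\leq C\}$ under $(\Delta,H)$ has $(0,\mu)$ in its closure. Curve selection and semialgebraic choice give a semialgebraic curve $(\theta(\tau),g(\tau))$, $0<\tau<\tau_0$, in $\mathcal S\cap\{G\leq C\}$ along which $\Delta\to0$ and $H\to\mu$ as $\tau\to0$. After reparametrizing and decreasing $\tau_0$, we may assume that $\Delta=\tau$ and that the curve is given by Puiseux series. By (F1) and continuity,
\begin{equation}\label{eq:curve}
1=\langle g(\tau),\theta'(\tau)\rangle=\frac{\langle g(\tau),\tau\theta'(\tau)\rangle}{\Delta}.
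\end{equation}
If $\theta(\tau)$ were bounded, then $\tau\theta'(\tau)\to0$, and the right hand side would tend to zero because $\|g\|/\Delta\leq C$. Hence $\theta(\tau)=\tau^{-\alpha}(a+o(1))$ with a vector $a\neq0$ and a rational number $\alpha>0$. It follows that $\tau\theta'(\tau)=-\alpha\theta(\tau)+o(\rho)$, so that \eqref{eq:curve} becomes $1=\alpha H+o(1)$. Thus $\mu=1/\alpha$ is a positive rational number, and $\log\rho/\log(1/\Delta)\to1/\mu$ along the curve.

Suppose that \eqref{eq:log-ratio} fails. Then infinitely many terms satisfy $\rho\geq\Delta^{-\alpha'}$ for some rational $\alpha'>1/\mu$, or infinitely many satisfy $\rho\leq\Delta^{-\alpha'}$ for some rational $\alpha'<1/\mu$. Taking for $\mathcal S$ the set defined by this inequality contradicts the previous paragraph.

Finally, $\mu\in\mathcal E_\lambda(L)$ if and only if there is $C$ such that for all $\delta>0$ some pair satisfies $\Delta<\delta$, $G\leq C$ and $|H-\mu|<\delta$. So $\mathcal E_\lambda(L)$ is a semialgebraic subset of $\RR$. It contains no interval and is therefore finite.
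\end{proof}

We deduce a \L ojasiewicz inequality in the region where $\theta$ is not too large compared to $1/\Delta$.

\begin{lemma}\label{lem:loj}
Let $K\in\NN$ be larger than all elements of $\mathcal E_\lambda(L)$. There are $\beta,\delta>0$ such that $G\geq\Delta^{-\beta}$ for all pairs with $\Delta\leq\delta$ and $\rho^K\Delta\leq1$.
\end{lemma}

\begin{proof}
For $\tau>0$ let $\psi(\tau)$ be the minimum of $1/\tau$ and the infimum of $G$ over all pairs with $\Delta=\tau$ and $\rho^K\Delta\leq1$. If $\psi(\tau)$ did not tend to infinity as $\tau\to0$, there would be a flat sequence with $\log\rho_n/\log(1/\Delta_n)\leq1/K$. This contradicts \eqref{eq:log-ratio}. Since $\psi$ is semialgebraic and tends to infinity, $\psi(\tau)\geq\tau^{-\beta}$ for some $\beta>0$ and all small $\tau$.
\end{proof}

\subsection{Radial escape of divergent trajectories}\label{sec:radial}

The next proposition takes the place of the balancedness argument.

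\begin{proposition}\label{prop:radial}
Let $\theta(t)$ be a trajectory and let $\lambda=\lim_{t\to\infty}L(\theta(t))$. Then one of the following holds.
\begin{itemize}
\item[(i)] The trajectory has finite length and converges to a critical point.
\item[(ii)] There are times $t_n\to\infty$ and a unit vector $\bar\theta$ such that $(\theta_n,g_n)=(\theta(t_n),-\dot\theta(t_n))$ is flat at level $\lambda$ with some exponent $\mu>0$, and
\begin{equation}\label{eq:radial}
\rho_n\to\infty,\qquad \frac{\theta_n}{\rho_n}\to\bar\theta,\qquad \frac{\rho_n}{\Delta_n}\,g_n\to-\mu\bar\theta .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:energy}, $\dot\theta$ tends to zero along a sequence of times. Since the graph of $\partial L$ is closed, the limit of a trajectory of finite length is therefore critical. We assume that (ii) fails and show that the length is finite. If $L(\theta(t))=\lambda$ at some time, then the trajectory is constant from then on. So we may assume that $\Delta>0$ at all times.

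Put $u=\log(1/\Delta)$ and $s=\log\rho$. Then $u$ is nondecreasing and tends to infinity, and we only consider times with $u\geq1$. For $t$ in a set $T$ of full measure, $g=-\dot\theta(t)$ belongs to $\partial L(\theta(t))$, and with $w=\Delta/\rho^2$ we have
\begin{equation}\label{eq:us}
\dot u=wG^2,\qquad \dot s=wH,\qquad \frac{\|\dot\theta\|}{\rho}=wG .
\end{equation}
Let $K$ be as in Lemma~\ref{lem:loj} and set $\xi=s/u$.

\textbf{Step 1:} We claim that there is $c>0$ such that, for all sufficiently large $t\in T$,
\begin{equation}\label{eq:claim}
\xi\geq1/K\quad\Longrightarrow\quad H\leq(1-c)\,\xi\,G^2 .
\end{equation}
Otherwise there are $t_n\in T$, $n\geq2$, with $t_n\to\infty$, $\xi_n\geq1/K$ and
\begin{equation}\label{eq:violation}
G_n\geq H_n>(1-1/n)\,\xi_n\,G_n^2 .
\end{equation}
Then $G_n<2K$, so a subsequence is flat with some exponent $\mu$. Lemma~\ref{lem:exponents} gives $\xi_n\to1/\mu$ and $\rho_n\to\infty$. Now \eqref{eq:violation} yields $\liminf G_n\geq\mu$ and $\limsup G_n^2\leq\mu^2$. Hence $G_n\to\mu$, and
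\[
\Big\|\frac{\rho_n}{\Delta_n}g_n+\mu\frac{\theta_n}{\rho_n}\Big\|^2=G_n^2-2\mu H_n+\mu^2\frac{\|\theta_n\|^2}{\rho_n^2}\to0 .
\]
A further subsequence satisfies (ii), contrary to our assumption.

\textbf{Step 2:} By \eqref{eq:us} and \eqref{eq:claim}, for almost all large $t$ with $\xi\geq1/K$,
\[
\dot\xi=\frac{\dot s-\xi\dot u}{u}\leq-c\,\xi\,\frac{\dot u}{u}\leq-\frac cK\,\frac{d}{dt}\log u\leq0 .
\]
Since $\log u\to\infty$, the function $\xi$ cannot stay above $1/K$. Once it is at most $1/K$ at a large time, it remains so. Thus $\rho^K\Delta\leq1$ for all large $t$.

\textbf{Step 3:} Lemma~\ref{lem:loj} and \eqref{eq:us} now give, for almost all large $t$,
\[
|\dot s|\leq\frac{\|\dot\theta\|}{\rho}=\frac{\dot u}{G}\leq e^{-\beta u}\,\dot u .
\]
The right hand side is integrable. Therefore $\rho=e^s$ is bounded, and consequently $\|\dot\theta\|$ is integrable.
\end{proof}

\subsection{Convergence of gradient flow for homogeneous networks}

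\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\textbf{Step 1:} We first remove the dependence on the inputs and define $\varepsilon$. For $Z=(z_1,\dots,z_m)\in\RR^{d_1\times m}$ let
\[
\mathcal L(Z,\omega)=\sum_{i=1}^m\ell_i\big(h(z_i,\omega)\big),\qquad\text{so that}\qquad L(U,\omega)=\mathcal L(UX,\omega).
\]
The restriction of $U$ to the orthogonal complement of the inputs does not enter $L$ and is constant along trajectories. Choosing an orthonormal basis of the span of the inputs, we may thus assume that $d_x=m$ and that $X$ is invertible. Then $\mathcal E_\lambda(L)=\mathcal E_\lambda(\mathcal L)$ for every $\lambda$, and
\[
\partial L(U,\omega)=\big\{(BX^T,\nu):(B,\nu)\in\partial\mathcal L(UX,\omega)\big\}.
\]
Let $\Lambda$ be the finite set of all sums $\sum_{i\in J}\ell_i(0)$ with $J\subset\{1,\dots,m\}$. By Lemma~\ref{lem:exponents} there is $\bar\mu\geq1$ that bounds $\mathcal E_\lambda(\mathcal L)$ from above for all $\lambda\in\Lambda$. We set
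\[
\varepsilon=\frac{1}{2\sqrt{\bar\mu}} .
\]
This number depends only on $h$ and $\ell_1,\dots,\ell_m$.

\textbf{Step 2:} Write $f_i=h(z_i,\omega)$, and let $b_i$ be the $i$th column of $B$. We claim that every $(B,\nu)\in\partial\mathcal L(Z,\omega)$ satisfies
\begin{equation}\label{eq:euler}
\langle b_i,z_i\rangle=\kappa\,r_if_i\qquad\text{for some }r_i\in\partial\ell_i(f_i),\quad i=1,\dots,m .
\end{equation}
Replacing $z_i$ by $cz_i$ changes only the $i$th term of $\mathcal L$, which becomes $\ell_i(c^\kappa f_i)$. Differentiating at $c=1$ proves \eqref{eq:euler} for the gradient at any point where $\mathcal L$ is differentiable. The relation is preserved under limits and convex combinations, because $\partial\ell_i$ is locally bounded, with closed graph and convex values. This proves the claim.

At a critical point we may take $B=0$. Then $f_i=0$ or $0\in\partial\ell_i(f_i)$ for each $i$, which is the last assertion of the theorem. It remains to exclude case (ii) of Proposition~\ref{prop:radial}.

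\textbf{Step 3:} Assume that (ii) holds. We suppress the index $n$ and pass to subsequences freely. Write $\bar\theta=(\bar U,\bar\omega)$, $Z=UX$ and $g=(BX^T,\nu)$, and put
\[
\bar Z=\bar UX,\qquad A=\bar U(X^T)^{-1},\qquad \gamma_i=(A^T\bar Z)_{ii}.
\]
By \eqref{eq:radial} we have $Z/\rho\to\bar Z$ and $\rho B/\Delta\to-\mu A$. So \eqref{eq:euler} gives
\begin{equation}\label{eq:sample}
\frac{\kappa\,r_if_i}{\Delta}\to-\mu\gamma_i,\qquad i=1,\dots,m .
\end{equation}
We may assume that there is a set $J$ such that $f_i\to0$ for $i\in J$, while $|f_i|$ is bounded away from zero for $i\notin J$.

Let $i\notin J$. Then $r_i=O(\Delta)$ by \eqref{eq:sample}. Let $\delta_i$ be the distance from $f_i$ to the interval on which $\ell_i$ vanishes. The slopes of a convex function on $\RR$ are bounded away from zero at any fixed positive distance from its set of minimizers, so $\delta_i\to0$. By convexity, $\ell_i(f_i)\leq|r_i|\delta_i=o(\Delta)$.

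It follows that $\lambda=\sum_{i\in J}\ell_i(0)\in\Lambda$, hence $\mu\leq\bar\mu$, and that
\begin{equation}\label{eq:excess}
\Delta=\sum_{i\in J}\big(\ell_i(f_i)-\ell_i(0)\big)+o(\Delta).
\end{equation}
Under condition (3) the sum is nonpositive, which contradicts $\Delta>0$. In general, convexity gives $\ell_i(f_i)-\ell_i(0)\leq r_if_i$. Dividing \eqref{eq:excess} by $\Delta$ and using \eqref{eq:sample}, we obtain
\begin{equation}\label{eq:negative}
\sum_{i\in J}\gamma_i\leq-\frac\kappa\mu\leq-\frac1{\bar\mu}.
\end{equation}

\textbf{Step 4:} Assume condition (1). For fixed $\bar U$, the numbers $\gamma_i$ do not change if the columns of $X$ are rescaled. In estimating them we may therefore assume that $X^TX=\Gamma$. Then $\bar Z=A\Gamma$, and $\|A\|^2\leq\|\bar U\|^2/(1-\varepsilon)\leq2$. Let $A_J$ be obtained from $A$ by setting the columns outside $J$ to zero. Then
\[
\sum_{i\in J}\gamma_i=\langle A_J,A\Gamma\rangle=\|A_J\|^2+\langle A_J,A(\Gamma-I)\rangle\geq\|A_J\|^2-\sqrt2\,\varepsilon\|A_J\|\geq-\frac{\varepsilon^2}{2}=-\frac{1}{8\bar\mu},
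\]
which contradicts \eqref{eq:negative}.

\textbf{Step 5:} Assume condition (2). We may assume that the sign pattern of $Z$ is constant along the sequence. Fix a row $j$ and let $S=\{i:Z_{ji}\geq0\}$. For $i\notin S$ the function $\mathcal L$ is locally independent of $Z_{ji}$, so $B_{ji}=0$ and $A_{ji}=0$. From $\bar Z=AX^TX$ we get
\[
A_{j,S}=\bar Z_{j,S}\big((X^TX)_{S,S}\big)^{-1}.
\]
The entries of $\bar Z_{j,S}$ are nonnegative. The inverse of a positive definite matrix with nonpositive off-diagonal entries has nonnegative entries. Hence $A_{ji}\bar Z_{ji}\geq0$ for all $i$ and $j$. Summing over $j$ gives $\gamma_i\geq0$, which again contradicts \eqref{eq:negative}.
\end{proof}

\subsection{Convergence of gradient flow for general linear networks}

Here the samples with vanishing output are replaced by the singular directions in which the output matrix vanishes.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
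Assume that case (ii) of Proposition~\ref{prop:radial} holds. Again we suppress $n$ and pass to subsequences. In the bias-free case, all terms involving $c$ are to be omitted.

\textbf{Step 1:} We extract two matrix relations from \eqref{eq:radial}. Let $\Pi_0=\one\one^T/m\in\RR^{m\times m}$ if there are biases, and $\Pi_0=0$ otherwise. Put $X_0=X(I-\Pi_0)$, and let $\Pi$ be the orthogonal projection onto the row space of $X_0$. Then $\Pi\Pi_0=0$ and $X\Pi=X_0$. Let $\widehat F$ be the matrix with columns $f_\theta(x_i)$, and define
\[
\widehat E=\widehat F-Y,\qquad F=\widehat F\Pi=WX_0,\qquad Y_0=Y\Pi,\qquad E=\widehat E\Pi=F-Y_0 .
\]
Since $\widehat F=\widehat F(\Pi+\Pi_0)$ and $X=X(\Pi+\Pi_0)$, direct computation gives
\begin{align}
L&=\tfrac12\|E\|^2+\tfrac12\|\widehat E\Pi_0\|^2+\tfrac12\|Y(I-\Pi-\Pi_0)\|^2,\label{eq:split}\\
(\nabla_VL)V^T+(\nabla_cL)c^T&=\widehat E\widehat F^T=EF^T+\widehat E\Pi_0\widehat F^T,\label{eq:left}\\
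X_0^TU^T\nabla_UL&=F^T\widehat EX^T=F^TEX_0^T+F^T\widehat E\Pi_0X^T.\label{eq:right}
\end{align}
The loss is bounded along the sequence, so $\widehat F$ is bounded, and we may assume that $F\to F_*$ and $E\to E_*$. If there are biases, then $\widehat E\one=\nabla_cL=O(\Delta/\rho)$. Thus $\widehat E\Pi_0=o(\Delta)$ in both cases, and \eqref{eq:split} gives
\begin{equation}\label{eq:Delta-lin}
\Delta=\tfrac12\|E\|^2-\tfrac12\|E_*\|^2+o(\Delta).
\end{equation}
Let $\bar V$ and $\bar c$ be the components of $\bar\theta$ corresponding to $V$ and $c$. We insert \eqref{eq:radial} into \eqref{eq:left} and \eqref{eq:right}. Using $E=E\Pi=EX_0^T(X_0^T)^+$ for the second relation, we obtain
\begin{equation}\label{eq:two}
\frac{EF^T}{\Delta}\to-\mu\big(\bar V\bar V^T+\bar c\bar c^T\big),\qquad F^TE=O(\Delta).
\end{equation}

\textbf{Step 2:} Let $r=\rank F_*$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $FF^T$ for its $r$ largest eigenvalues, and let $Q=I-P$. Then $P$ converges to the projection $P_*$ onto the range of $F_*$. The matrix $FF^T$ commutes with $P$ and is uniformly positive definite on its range. Since $FF^TE=O(\Delta)$, we get
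\begin{equation}\label{eq:PE}
PE=O(\Delta).
\end{equation}
Expanding $\|QY_0\|^2=\|QF-QE\|^2$ shows that
\[
\tfrac12\|QE\|^2=\tfrac12\|QY_0\|^2+\tr(QEF^T)-\tfrac12\|QF\|^2 .
\]
The limit in \eqref{eq:two} is negative semidefinite, so $\tr(QEF^T)\leq o(\Delta)$. With $\Phi(P)=\frac12\|(I-P)Y_0\|^2$ and \eqref{eq:PE}, we conclude that
\begin{equation}\label{eq:E-bound}
\tfrac12\|E\|^2\leq\Phi(P)+o(\Delta).
\end{equation}

\textbf{Step 3:} We show that $\Phi(P)=\frac12\|E_*\|^2+o(\Delta)$. Since $P_*E_*=0$ and $(I-P_*)F_*=0$, we have $\Phi(P_*)=\frac12\|E_*\|^2$. The function $\Phi$ is analytic on the manifold of orthogonal projections of rank $r$, and its Riemannian gradient is $-\frac12(QY_0Y_0^TP+PY_0Y_0^TQ)$. Using $Y_0=F-E$ and $QFF^TP=0$, and then \eqref{eq:two} and \eqref{eq:PE}, we find
\[
QY_0Y_0^TP=-QEF^TP-QY_0(PE)^T=O(\Delta).
\]
The classical \L ojasiewicz gradient inequality at $P_*$, see \cite{AMA}, gives $|\Phi(P)-\Phi(P_*)|^\vartheta=O(\Delta)$ for some $\vartheta\in(0,1)$. Hence $\Phi(P)-\Phi(P_*)=o(\Delta)$, as claimed.

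Together with \eqref{eq:Delta-lin} and \eqref{eq:E-bound} this yields $\Delta\leq o(\Delta)$, a contradiction.
\end{proof}

\subsection{Convergence of gradient descent to a critical point}

By Theorems~\ref{thm:relu} and \ref{thm:linear}, all trajectories converge under the assumptions of Theorem~\ref{thm:GD}. That convergence of all trajectories carries over to small step sizes is known, see \cite{Josz,CLL}. We include the argument for completeness. In case (A) it uses the following result.

\begin{theorem}[{\cite[Theorem 1.1 and Corollary 1.2]{LS}}]\label{thm:LS}
Let $L$ be locally Lipschitz and semialgebraic, let $\mathcal K\subset\RR^p$ be bounded and let $\lambda\in\RR$. There are $\bar\eta,\beta,\delta_0,C_1,C_2>0$ and $\vartheta\in(0,1)$ such that, with $\varphi=\sgn(L-\lambda)|L-\lambda|^{1-\vartheta}$, the following holds. If the iterates $\theta(0),\dots,\theta(l)$ of \eqref{eq:GD} lie in $\mathcal K\cap\{|L-\lambda|\leq\delta_0\}$ and $\bar\eta\geq\eta_0\geq\dots\geq\eta_{l-1}$, then their diameter is at most
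\[
C_1\big(\varphi(\theta(0))-\varphi(\theta(l))\big)+C_2\Big(\eta_0^\beta+S_0+S_0^{1-\vartheta}+\sum_{k=0}^{l-1}\eta_kS_k^\vartheta\Big),\qquad S_k=\sum_{j=k}^{l-1}\eta_j^{1+\beta}.
\]
Moreover, every bounded sequence \eqref{eq:GD} with $\eta_k=\eta/(k+1)$ converges to a critical point.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:GD}]
We may treat (A) and (B) separately. We call a sequence \eqref{eq:GD} with step sizes of the type under consideration a \emph{run}, and write $\hat\eta=\sup_k\eta_k$.

\textbf{Step 1:} For every ball $\mathcal K$ and every $\lambda$ there are $C_1,\delta_0>0$ and $\vartheta\in(0,1)$ with the following property. If $\hat\eta$ is small and $\theta(j),\dots,\theta(l)$ lie in $\mathcal K\cap\{|L-\lambda|\leq\delta_0\}$, then
\begin{equation}\label{eq:diam}
\|\theta(l)-\theta(j)\|\leq C_1\big(\varphi(\theta(j))-\varphi(\theta(l))\big)+e(\hat\eta),
\end{equation}
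where $\varphi$ is defined as above and $e(\hat\eta)\to0$ as $\hat\eta\to0$.

In case (A) this follows from Theorem~\ref{thm:LS}, applied from index $j$ on, because $\sum_{i\geq k}\eta_i^{1+\beta}=O(\eta^{1+\beta}(k+1)^{-\beta})$.

In case (B) it holds with $e=0$ whenever $\hat\eta\leq1/D$, where $D$ is a Lipschitz constant of $\nabla L$ on $\mathcal K$. Indeed, for $j\leq k<l$ we then have
\begin{equation}\label{eq:descent}
L(\theta(k))-L(\theta(k+1))\geq\tfrac12\|g_k\|\,\|\theta(k+1)-\theta(k)\|,\qquad \|g_{k+1}\|\leq2\|g_k\| .
\end{equation}
The \L ojasiewicz inequality \cite{BDL} gives $|L-\lambda|^\vartheta\leq C_0\|\nabla L\|$ on $\mathcal K\cap\{|L-\lambda|\leq\delta_0\}$ for suitable $C_0,\delta_0,\vartheta$. Hence $|L-\lambda|^\vartheta\leq2C_0\|g_k\|$ at both $\theta(k)$ and $\theta(k+1)$. By \eqref{eq:descent},
\[
\varphi(\theta(k))-\varphi(\theta(k+1))\geq\frac{1-\vartheta}{4C_0}\|\theta(k+1)-\theta(k)\|,
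\]
and summation proves \eqref{eq:diam}.

\textbf{Step 2:} Suppose that no pair $\eta_*,R$ gives the asserted bound. Then there are runs $\theta^n$ starting in $\mathcal B$ with $\hat\eta^n\to0$ and $\sup_k\|\theta^n(k)\|\to\infty$. Call a point \emph{reachable} if, along a subsequence, it is the limit of iterates $\theta^n(k_n)$ such that $\max_{k\leq k_n}\|\theta^n(k)\|$ is bounded in $n$. Taking $k_n=0$ shows that reachable points exist.

Given a reachable point, interpolate the runs linearly from index $k_n$ on, with time steps $\eta_k^n$. By the standard compactness theorem for Euler polygons of differential inclusions \cite[Chapter 2]{Fil}, a subsequence converges uniformly on compact time intervals to a trajectory starting at this point. Here escape in finite time is excluded by \eqref{eq:energy}. The trajectory converges, so a diagonal argument shows that its limit is reachable. Thus for every reachable point there is a reachable critical point whose loss is not larger. By (F2), some reachable point $\theta^*$ has the smallest loss $\lambda$ among all reachable points.

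Let $\theta^n(k_n)\to\theta^*$ as in the definition. Apply Step 1 to $\lambda$ and the ball of radius $2$ around $\theta^*$, and fix $\delta\in(0,\delta_0/2)$ with $C_1(2\delta)^{1-\vartheta}<1/2$. For large $n$ there is a first index $l_n>k_n$ at which
\[
\|\theta^n(l_n)-\theta^*\|>1\qquad\text{or}\qquad|L(\theta^n(l_n))-\lambda|>\delta .
\]
Since $\hat\eta^n\to0$, the iterates from $k_n$ to $l_n$ lie in the ball of radius $2$ and satisfy $|L-\lambda|\leq2\delta$ for large $n$. Therefore \eqref{eq:diam} gives
\[
\|\theta^n(l_n)-\theta^*\|\leq-C_1\varphi(\theta^n(l_n))+o(1).
\]
The right hand side is less than $1$ for large $n$, and it would be negative if $L(\theta^n(l_n))>\lambda+\delta$. So $L(\theta^n(l_n))<\lambda-\delta$. An accumulation point of $\theta^n(l_n)$ is then reachable and has loss below $\lambda$, a contradiction. This proves the existence of $\eta_*$ and $R$.

\textbf{Step 3:} In case (A), convergence now follows from Theorem~\ref{thm:LS}. In case (B), decrease $\eta_*$ so that \eqref{eq:descent} holds on the ball of radius $R$. Then $L(\theta(k))$ decreases to some $\lambda$, and \eqref{eq:diam} with $e=0$ shows that $\theta(k)$ is a Cauchy sequence. Its limit is critical, because $\sum_k\eta_k\|g_k\|^2<\infty$ by \eqref{eq:descent} while $\sum_k\eta_k=\infty$.
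\end{proof}

\section{Convergence to a minimum of fixed rank for almost all initializations}\label{sec:almost-all}

Once boundedness is known, the strict saddle argument of \cite{BRTW,NRT} applies, since it only needs the two outer layers. A critical point of a $C^2$ function is a strict saddle if the Hessian there has a negative eigenvalue.

\begin{theorem}[\cite{Lee}]\label{thm:Lee}
Let $\Psi\in C^2(\RR^p)$ satisfy $\|\nabla^2\Psi\|_{2\to2}\leq D$ everywhere, and let $0<\eta<1/D$. The initializations from which gradient descent on $\Psi$ with step size $\eta$ converges to a strict saddle form a set of measure zero.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:almost-all}]
Let $\eta_*$ and $R$ be as in Theorem~\ref{thm:GD}. Apply Theorem~\ref{thm:Lee} to a smooth compactly supported function that agrees with $L$ on the ball of radius $R+1$. For every small step size and almost all $\theta(0)\in\mathcal B$, the iterates then converge to a critical point $(U,\omega,V)$ of $L$ which is not a strict saddle.

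We use the notation from the proof of Theorem~\ref{thm:linear}, with $\Pi_0=0$. At this critical point, \eqref{eq:left} and \eqref{eq:right} give $EF^T=0$ and $F^TE=0$. Let $P$ be the orthogonal projection onto the range of $F=WX$, which has dimension $r=\rank W$. The second identity gives $F=PY_0$. The first one then gives $(I-P)Y_0Y_0^TP=0$, so the range of $P$ is spanned by eigenvectors of $Y_0Y_0^T$. If they belong to the $r$ largest eigenvalues, then $F$ is a best approximation of $Y_0$ of rank at most $r$ by the Eckart--Young theorem, and the claim follows from \eqref{eq:split}.

Otherwise there are unit eigenvectors $e_1$ in the range and $e_2$ in the kernel of $P$, with eigenvalues $\lambda_1<\lambda_2$. Let $P(t)$ be the projection obtained from $P$ by replacing $e_1$ with $\cos(t)e_1+\sin(t)e_2$, and put $W(t)=P(t)Y_0X^+$. For small $|t|$ this is a smooth curve of matrices of rank $r$ with $W(0)=W$, and
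\[
\|W(t)X-Y_0\|^2=\|WX-Y_0\|^2-(\lambda_2-\lambda_1)\sin^2t .
\]
The map $(A,B)\mapsto AWB$ is a submersion from pairs of invertible matrices onto the manifold of matrices of rank $r$. Hence $W(t)=A(t)WB(t)$ for smooth curves with $A(0)=I$ and $B(0)=I$. Along the curve $(UB(t),\omega,A(t)V)$, the second derivative of $L$ at $t=0$ is $\lambda_1-\lambda_2<0$. So the critical point is a strict saddle, which was excluded.
\end{proof}

\section{Examples of divergence}\label{sec:examples}

In each example below, the trajectories from a nonempty open set of initializations do not converge. By Proposition~\ref{prop:radial} they are unbounded. We use the square loss throughout. The first example shows that no $\varepsilon>0$ works for all homogeneous networks at once.

\begin{example}[Weakly correlated inputs]
Let $\varepsilon\in(0,1)$ and let $N\geq16/\varepsilon^2$ be an integer. For $z,\omega\in\RR$ put
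\[
h(z,\omega)=\omega\ReLU(z)+\omega^N\ReLU(-z).
\]
This is a network with two branches and one shared weight. Take unit vectors $x_1,x_2\in\RR^2$ with $\langle x_1,x_2\rangle=-\varepsilon$, so that $\|\Gamma-I\|_{2\to2}=\varepsilon$, and labels $y_1=1$, $y_2=-1$. Set $a=Ux_1$, $b=-Ux_2$, $e=1-\omega a$ and $r=1+\omega^Nb$. As long as $a,b>0$, we have $L=\frac12(e^2+r^2)$ and
\[
\dot a=\omega e-\varepsilon\omega^Nr,\qquad \dot b=\varepsilon\omega e-\omega^Nr,\qquad \dot\omega=ae-N\omega^{N-1}br .
\]
With $c=4/\varepsilon$, consider the open set
\[
\mathcal U=\big\{L<1,\ \omega>0,\ a>1,\ b>\varepsilon a/2,\ e>c\,\omega^{N-1}\big\}.
\]
It contains the points with $a=b=2$ and small $\omega>0$. Consider a point of its closure with $L<1$. There $\omega>0$, since $\omega=0$ gives $L=1$. Moreover $1\leq r<2$, and $e>0$ gives $\omega<1\leq a$. Hence
\[
\dot a\geq\omega^N(c-2\varepsilon)>0,\qquad \dot b-\tfrac\varepsilon2\dot a\geq\omega^N(2-r)>0 .
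\]
If in addition $e=c\,\omega^{N-1}$, then $\dot\omega\leq\omega^{N-1}a(c-N\varepsilon/2)\leq-ae$, and therefore
\[
\frac{d}{dt}\big(e-c\,\omega^{N-1}\big)\geq-a\dot\omega-\omega\dot a\geq(a^2-\omega^2)e>0 .
\]
Since $L$ is nonincreasing, no trajectory leaves $\mathcal U$. As $\dot a>0$ at all points of the closure with $L<1$, none of these points is critical. Thus no trajectory starting in $\mathcal U$ converges.
\end{example}

In the remaining examples the infimum of $L$ is zero and is not attained; see \cite{LMQ,LRG} for this phenomenon in neural networks. By (F2), the open set on which $L$ is smaller than all its critical values is then nonempty, and no trajectory starting there converges.

\begin{example}[Linearly dependent inputs]
Consider \eqref{eq:relu-net} with $N=3$, $d_x=3$ and $d_1=d_2=2$, and write $x=(a,b,c)$. Choose $33$ inputs in $\{a>\max\{b,0\}\}$ with labels $a$, and $33$ inputs in $\{b>a>0\}$ with labels $b$, such that any three inputs of the same group are linearly independent. Add the input $(0,1,1)$ with label $1$ and the input $(0,1,-1)$ with label $0$. With $u_1=\ReLU(a+\delta c)$ and $u_2=\ReLU(a+\delta c+\delta^2b)$, the loss of the network
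\[
\ReLU(u_1)+\ReLU\big(\delta^{-2}(u_2-u_1)-u_1\big)
\]
tends to zero as $\delta\downarrow0$. Suppose that some network has zero loss. There are $16$ activation patterns, so in each group three inputs share a pattern. On these inputs the network agrees with a linear form in the row space of $W_1$. This row space has dimension at most two, and must therefore be spanned by the forms $a$ and $b$. But then the last two inputs have the same output, a contradiction.
\end{example}

\begin{example}[Two outputs]
Let $f_\theta(x)=W_2\ReLU(W_1x)$ with two hidden neurons and two outputs, and take three orthonormal inputs with labels $(1,0)$, $(-1,0)$ and $(0,1)$. The three outputs are arbitrary points of the cone generated by the two columns of $W_2$. No such cone contains all three labels. On the other hand, the columns $(\pm1,\delta)$ allow a loss that tends to zero as $\delta\downarrow0$. This is the known ill-posedness of semi-nonnegative matrix factorization \cite{GK}.
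\end{example}

\begin{example}[A frozen last layer]
In a bias-free general linear network, freeze $V$ at the $2\times2$ identity and let $M(\omega)=(1,\omega)^T$ and $U\in\RR$. For the single input $1$ with label $(0,1)$ we get $L=\frac12U^2+\frac12(\omega U-1)^2$, whose infimum $0$ is not attained. So Theorem~\ref{thm:linear} can fail if the last layer is not trained.
\end{example}

\end{document}
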